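# Counting the Trade-offs: Kinks of the Covariogram with Two Competing Characteristics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galichon and Salanié show that when types are discrete, the covariations that a matching market can generate form a polytope with finitely many vertices, or kinks. We determine how large this number can be when the surplus is a weighted sum of the product of incomes and a function of education levels. We allow at most $T$ types on each side and take the worst case over incomes, type frequencies and the education function. If one side has two education levels and the other has $L$, the answer is $T^{\Theta(\min\{L,\log T\})}$. If both sides have a fixed number of levels, at least three, it is $2^{\Theta(T)}$. Exponentially many kinks also arise under a plain preference for homogamy with four levels, and under the quadratic surplus when the number of levels is unrestricted. The exponential examples use very unequal type frequencies.

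**Keywords:** matching, covariogram, comparative statics, parametric optimization.

**JEL codes:** C78, C61, D61.

## Introduction

> A large income is the best recipe for happiness I ever heard of.
>
> Jane Austen, *Mansfield Park* (1814).

In Becker's (1973) model with a single characteristic, the sign of the complementarity settles who marries whom, and its strength plays no role. Galichon and Salanié (2009), hereafter GS, point out that this changes once sorting on education competes with sorting on income. They summarize the trade-off by the *covariogram*, the set of feasible pairs of covariations. With discrete types it is a polygon. Absent unobserved heterogeneity, each of its kinks is optimal for a range of assorting weights, so the kinks count the distinct regimes of the market.

Proposition 5 of GS says that the number of kinks is finite. One may hope for much more, since each criterion taken alone is so simple. We show here how far "finite" can be improved. Suppose that incomes enter the surplus through their product, and educations through an arbitrary function. With $T$ types on each side, the worst cases are as follows.

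| Education levels on the two sides | Largest number of kinks |
|---|---|
| two, and a fixed $L$ | polynomial in $T$, of degree between $L/2-2$ and $L+7$ |
| two, and unrestricted | $T^{\Theta(\log T)}$ |
| fixed, at least three on each side | $2^{\Theta(T)}$ |

A polynomial bound therefore holds for the population of dropouts and graduates that GS use as their running example. It is lost when a third level is added on both sides. Our examples also limit the reach of comparative statics. The covariation of educations rises with its weight, as GS observe. Along the way, however, one type of woman may go back and forth between two types of husband exponentially many times.

For general networks with two freely chosen cost functions, exponential counts were obtained by Carstensen (1983) and Ruhe (1988), building on Zadeh (1973); see also Disser and Skutella (2019). For parametric shortest paths the count is quasi-polynomial. The upper bound is due to Gusfield (1980), and Gajjar and Radhakrishnan (2019) extended Carstensen's lower bound to planar graphs. Hrubeš and Yehudayoff (2021) discuss the same question for assignments with two arbitrary objectives. In the literature on estimating the surplus, Peyré, Poon and Tron (2026) contrast the polyhedral geometry of discrete markets with the curvature of smooth ones.

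The network lower bounds choose a cost for each arc. Here one objective has rank one and the other may be a $3\times3$ table, so we can choose little more than the population. We borrow two ideas. One is repeated folding, which underlies Zadeh's example and is explicit in Telgarsky (2016). The other is Gusfield's device of halving a problem to count its breakpoints. To our knowledge, the realization of folds by incomes alone and both quasi-polynomial bounds for two levels are new.

Section 1 sets up the model and Section 2 states the results. Section 3 explains the mechanisms, and Section 4 discusses their scope. Proofs are in the Appendix.

**Summary of the notation.** A man has education $e$ and income $r$, and a woman has education $f$ and income $s$. There are at most $M$ education levels for men, $L$ for women, and $T$ types on each side. The education function is $A$, its relative weight is $\lambda$, and the maximal surplus is $\mathcal W(\lambda)$. We write $x_+=\max(x,0)$ and $x_-=\max(-x,0)$.

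## 1 The Assignment Problem

### 1.1 Population and matchings

Men's types $(e,r)$ and women's types $(f,s)$ have distributions $P$ and $Q$, each supported on at most $T$ points. Incomes are real numbers. A matching is a joint distribution $\Pi$ with margins $P$ and $Q$. Utility is transferable, and there is no unobserved heterogeneity.

### 1.2 Surplus of a match

We maintain the following throughout.

**Assumption (EI): Education and Income.** For some function $A$, the surplus is
$$\Phi=\Lambda_1A(e,f)+\Lambda_2\,rs.$$

Two special cases are of particular interest.

**Specification (H): Homogamy.** $A(e,f)=\mathbf 1(e=f)$.

**Specification (Q): Quadratic surplus.** Education levels are real numbers and $A(e,f)=ef$.

Terms that depend on one partner only do not affect optimal matchings. We may thus replace $rs$ by $-\frac12(r-s)^2$. We may also translate the characteristics in any example to make them positive.

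### 1.3 Kinks and critical weights

The covariogram is the polygon of all pairs $(E_\Pi A(e,f),\,E_\Pi\,rs)$. We call its vertices *kinks*. Let $\kappa(M,L;T)$ be the largest number of kinks over all functions $A$ and all populations with at most $M$ and $L$ levels and $T$ types per side.

When $\Lambda_2>0$ we normalize $\Lambda=(\lambda,1)$ and set
$$\mathcal W(\lambda)=\max_\Pi E_\Pi\,[\lambda A(e,f)+rs].$$
This function is convex and piecewise linear. We call its breakpoints *critical weights*. Its linear pieces correspond to the kinks that are uniquely optimal for some $\Lambda$ with $\Lambda_2>0$. The remaining kinks are obtained in the same way after changing the sign of women's incomes.

## 2 The Number of Kinks

### 2.1 Two levels on one side

Suppose that men are either dropouts or graduates. Once we know which women marry graduates, sorting on income within each group determines the rest. There are exponentially many ways to divide the women, but few of them are ever optimal.

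**Theorem 1 (Two levels).** *Let $L\ge2$ and $T\ge2$.*

*a) For an absolute constant $C$,*
$$\kappa(2,L;T)\le\min\left\{2(T+1)^{L+7},\ T^{\,3\log_2T+C}\right\}.$$

*b) For every integer $J\ge1$ with $2J+3\le L$,*
$$\kappa(2,L;T)\ge\left\lfloor \frac{T}{3\cdot2^J}\right\rfloor^{J},$$
*and this many kinks can be obtained under (Q).*

*c) The ratio of $\log\kappa(2,L;T)$ to $\min\{L,\log T\}\log T$ lies between two positive absolute constants.*

### 2.2 Three levels on both sides

A third level changes the order of growth.

**Theorem 2 (Three levels).** *For $3\le M\le L$ and $T\ge7$,*
$$2^{\lfloor(T-2)/5\rfloor}\le\kappa(M,L;T)\le2\cdot4^{(M+1)T}.$$
*The lower bound uses the diagonal function $A=\operatorname{diag}(1,1,4^{-n})$, where $n=\lfloor(T-2)/5\rfloor$.*

### 2.3 Homogamy and the quadratic surplus

The education function in Theorem 2 varies with $T$. The next result concerns the two standard specifications.

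**Theorem 3 (Standard specifications).** *There is an absolute constant $c>0$ such that the following markets exist.*

*a) Under (H) with four levels, for each $n\ge1$: a market with at most $5n+2$ types per side and at least $2^n$ kinks.*

*b) Under (Q) with unrestricted levels, for each $n\ge2$: a market with $4n+3$ types per side and at least $2^n$ kinks.*

*c) Under either (H) or (Q) with levels $\{0,1,2\}$, for each large $T$: a market with at most $T$ types per side and at least $T^{c\log T}$ kinks.*

*d) Under (Q) with unrestricted levels, for infinitely many $N$: a market of $N$ men and $N$ women of equal mass with at least $N^{c\log N}$ kinks.*

Part d) transfers the theorem of Gajjar and Radhakrishnan to our setting. The other constructions are self-contained. All the kinks they produce are optimal for positive weights on both characteristics.

## 3 Qualitative properties of the optimum

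### 3.1 Rare types

A type that is rare enough does not move the payoffs of more common types, and simply picks its best partner among them. This lets us solve a market one type at a time.

**Proposition 1 (Rare types).** *List the types as $1,\dots,I$, starting with a man and then a woman. There are positive masses, independent of the surplus, for which any $w_1$ and*
$$w_i=\max\{\Phi(i,j)-w_j:\ j<i,\ j\text{ of the other sex}\}\qquad(i\ge2)\tag{3.1}$$
*solve the dual of the assignment problem.*

*Suppose that at each of $\lambda_0<\dots<\lambda_m$ the maximizer for type $I$ is unique, and that it differs between consecutive weights. Then type $I$ changes partners at least $m$ times, and there are more than $m$ kinks.*

### 3.2 Income layers

Now arrange the types in layers that are far apart in income and alternate in sex. Each layer chooses partners in the preceding one. Small differences of income within a layer then act like bonuses that we can set freely.

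Formally, let $S_0,\dots,S_K$ be nonempty sets of levels, for men when the index is even and for women when it is odd. The sets $S_0$ and $S_K$ are singletons. Given constants $\theta_k(a)$, let $U_0=\theta_0$ and
$$U_k(a)=\theta_k(a)+\max_{b\in S_{k-1}}\{\lambda A(a,b)-U_{k-1}(b)\},\qquad a\in S_k.\tag{3.2}$$
In such formulas, $A(a,b)$ is always evaluated with the man's level first.

**Proposition 2 (Income layers).** *Suppose that at each of $\lambda_0<\dots<\lambda_m$ the maximizer in (3.2) for $k=K$ is unique, and that it differs between consecutive weights. Then some market with one type for each pair $(k,a)$, $a\in S_k$, has more than $m$ kinks.*

With three levels and a suitable $A$, a few layers approximately replace the gap between two men's payoffs by its absolute value. Each such fold doubles the number of oscillations in $\lambda$. With two levels we use a weaker operation, which collapses a range of values of the gap. A recursion resembling the Tower of Hanoi still produces $k^J$ oscillations from $2^Jk$ such operations.

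### 3.3 The market as a storage problem

For the upper bounds, let men's levels be $0$ and $1$. Order women's types so that $s_1\le\dots\le s_n$, and let $q_j$ be their masses. Put $Q_j=q_1+\dots+q_j$ and $a_j=A(1,f_j)-A(0,f_j)$.

Let $\xi_j\in[0,q_j]$ be the mass of type $j$ married to level 1, and let $z_j=\xi_1+\dots+\xi_j$. Both $z_0=0$ and $z_n$ are fixed. Write $G_e(z)$ for the total income of the poorest mass $z$ of men of level $e$.

Given $\xi$, it is optimal to sort on income within each level of men. Summation by parts then shows that, up to an affine function of $\lambda$,
$$-\mathcal W(\lambda)=\min_\xi\ \sum_{j<n}F_j(z_j)-\lambda\sum_ja_j\xi_j,\tag{3.3}$$
where
$$F_j(z)=(s_{j+1}-s_j)\,[G_1(z)+G_0(Q_j-z)].$$
Each $F_j$ is convex. Its domain is a compact interval made of at most $T$ *pieces* on which it is linear. Program (3.3) is a storage problem with stock $z_j$, and Theorem 1a rests on the fact that this stock is one-dimensional.

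## 4 Possible extensions and concluding remarks

**Unequal masses and fine incomes.** Our results concern worst cases, and the extreme features of the examples cannot all be removed. With $N$ individuals per side, the table of matches by education takes at most $(N+1)^{ML}$ values, so there are at most $2(N+1)^{ML}$ kinks. If $A$ and $rs$ are integers bounded by $B$ in absolute value, each side of the covariogram is parallel to the image of an exchange cycle. That image is an integer vector with entries bounded by $2TB$, so there are $O(T^2B^2)$ kinks.

**Unobserved heterogeneity.** The heterogeneity in GS makes the optimal matching vary smoothly with the weights, but a small amount does not remove the reversals. As it vanishes, all limit points of their optimal matchings are optimal in our sense. The last type in Proposition 1 therefore still moves almost all of its mass $m$ times.

**Open cases.** We have not found the exact degree in Theorem 1. For (H) with three levels, and for (Q) with a fixed number of levels above two, our bounds leave a gap between $T^{c\log T}$ and $2^{O(T)}$.

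## Appendix: Proofs

### A.1 Proof of Proposition 1

Give type $i\ge2$ the mass $m_i=2^{-i}$. Give type 1 the mass that balances the two sides, which is at least $m_2-\sum_{i>2}m_i>0$. The masses can be rescaled to probabilities afterwards.

By (3.1), $w_i+w_j\ge\Phi(i,j)$ for every man and woman. Choose a maximizer $j(i)$ for each $i\ge2$, and define backwards
$$\mu_i=m_i-\sum_{l:\,j(l)=i}\mu_l.$$
By induction $0<\mu_i\le m_i$. Putting mass $\mu_i$ on the pair $\{i,j(i)\}$ gives the right margin to each $i\ge2$, and hence to type 1 by balance. This matching uses only pairs for which the dual constraint binds, so $w$ is dual optimal.

By complementary slackness, every optimal matching marries type $I$ only to its maximizers. If $\mathcal W$ were affine on $[\lambda_{l-1},\lambda_l]$, a matching optimal at the midpoint would be optimal at both ends, which is impossible. So each of the $m$ open intervals contains a critical weight. QED.

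### A.2 Proof of Proposition 2

Use the surplus $\lambda A-\frac12(r-s)^2$. Put $\delta_k=-\theta_k/2$, give type $(k,a)$ the income $kD+\delta_k(a)/D$, and list the types layer by layer. The surplus of $(k,a)$ with $(k-1,b)$ is
$$\lambda A(a,b)-\tfrac12D^2-\delta_k(a)+\delta_{k-1}(b)+O(D^{-2}).$$
With any earlier layer of the other sex it is at most $-\frac92D^2+O(1)$. Starting from the corresponding value of $w_1$, induction in (3.1) gives
$$w_{(k,a)}=-\tfrac14D^2+\delta_k(a)+U_k(a)+O(D^{-2}),$$
uniformly for bounded $\lambda$. For large $D$, the last type therefore has the prescribed unique maximizer at each $\lambda_l$. Proposition 1 applies. QED.

### A.3 Operations on layers

Put $\lambda=1+t$ with $|t|\le\tau$. Each $U_k(a)$ is Lipschitz in $t$, with a constant that does not depend on the $\theta$'s. We choose $\tau$ small after fixing $A$ and the number of layers.

A layer with two levels $(a,a')$ *carries* a function $Z(t)$ if $U(a)-U(a')-Z$ is constant in $t$. The $\theta$'s let us choose this constant freely. All carried functions below are $O(\tau)$. For a pair of men $(e,e')$, the *slope* of a woman's level $f$ is $A(e,f)-A(e',f)$.

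**Starting and ending.** After one man and one woman of slope $a$, a pair of men carries $at$. If a pair of men carries $Z$, a last woman of slope zero can be made to choose between them according to the sign of $Z$.

**Copying.** Let the layer $(b,b')$ carry $Z$. Follow it with a layer $(a,a')$ such that
$$A(a,b)+A(a',b')>A(a,b')+A(a',b).$$
Choose the constant so that $U(b)-U(b')$ stays between $\lambda[A(a',b)-A(a',b')]$ and $\lambda[A(a,b)-A(a,b')]$. Then $a$ picks $b$ and $a'$ picks $b'$. The new layer carries
$$-Z+[A(a,b)-A(a',b')]\,t.\tag{A.1}$$

**Squeezing.** A *squeeze of slope $a$* is a map
$$Z\mapsto Z-\max\{-\beta,\min\{\beta,\,Z-at-\gamma\}\}+\gamma',\qquad\beta\ge0.$$
In the coordinate $Z-at$, it collapses an interval to a point and translates the two remaining half-lines.

Suppose that the men $(e,e')$ carry $Z$, that women of slopes $a^-<a<a^+$ are available, and that $\beta,\gamma,\gamma'$ are $O(\tau)$. Then a layer of these three women, followed by another layer $(e,e')$, performs the squeeze.

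To check this, we may assume $A(e',\cdot)=0$, since a function of $f$ alone cancels over the two layers. Subtract $U(e')$ from both men's values. Choose the constant so that these values are $\lambda a+x$ and $0$, where $x=Z-at-\gamma$. Give the middle woman $\theta=-\beta$ and the other two $\theta=0$. In increasing order of slope, the women's values are
$$0,\qquad x_--\beta,\qquad\lambda(a^+-a)-x.$$
The next men obtain $\lambda a+x+(\beta-x_+)_+$ and $(\beta-x_-)_+$. Their gap has fallen by $\max\{-\beta,\min\{\beta,x\}\}$, as required.

**Lemma 1 (Tilting).** *Let $J,k\ge1$. A composition of at most $(2^J-1)(k-1)$ squeezes with integer slopes in $[-J,J]$ turns $Z(t)=t$ into a function with at least $k^J$ sign changes.*

**Proof.** Let $\ell_j=(8J^2k)^{-j}$ and $R_j=\ell_j/(4J)$. For $d\in\{0,\dots,k-1\}^j$ put $t_d=\sum_{i\le j}d_i\ell_i$. We prove the following claim for $j=0,\dots,J$.

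*For distinct integers $a,b$ with $|a|\le J$ and $|b|\le J-j$, there is a composition $\Psi_j^{a,b}$ of at most $(2^j-1)(k-1)$ such squeezes that, for every $d$, adds $(b-a)t_d$ to $Z$ whenever $|t-t_d|+|Z-at_d|\le R_j$.*

For $j=0$ take the identity. For $j\ge1$, put $c=b+\operatorname{sign}(b-a)$ and write $t_d=t_{d'}+d_j\ell_j$. Note that
$$R_j+(1+J)(k-1)\ell_j\le R_{j-1}.\tag{A.2}$$

First apply $\Psi_{j-1}^{a,c}$. By (A.2) it gives $Z_1=Z+(c-a)t_{d'}$, and
$$Z_1-ct=(a-c)d_j\ell_j+(Z-at_d)-c(t-t_d).$$
Hence $Z_1-ct$ lies within $\ell_j/4$ of $(a-c)d_j\ell_j$. These $k$ intervals do not depend on $d'$, and they are separated by gaps of length $(|a-b|+\frac12)\ell_j$.

Next use $k-1$ squeezes of slope $c$ to remove a length $|a-b|\ell_j$ from each gap, keeping the interval for $d_j=0$ in place. This gives $Z_2=Z_1+(b-a)d_j\ell_j$.

Now $Z_2-ct_{d'}=(Z-at_d)+bd_j\ell_j$. By (A.2) we may apply $\Psi_{j-1}^{c,b}$, which adds $(b-c)t_{d'}$. The total added is $(b-a)t_d$, and we have used at most $2(2^{j-1}-1)(k-1)+(k-1)$ squeezes. This proves the claim.

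Finally, $\Psi_J^{1,0}$ turns $t$ into $t-t_d$ near each of the $k^J$ distinct points $t_d$. QED.

Rescaling $t$ and $Z$ by a common factor puts these sign changes in $(-\tau,\tau)$ and makes all the parameters $O(\tau)$.

### A.4 Proof of Theorem 1

**Part a).** We bound the number of critical weights of (3.3).

Add to each $F_j$ a small generic linear function. This cannot reduce the number of critical weights, since the value remains nonaffine on disjoint intervals around the old ones. By avoiding finitely many hyperplanes of perturbations, we obtain two properties for every choice of pieces and every $\lambda$. If
$$\sum_{i\le j<k}F_j'=\lambda(a_i-a_k)\tag{A.3}$$
holds for some $i<k$, then $a_i\ne a_k$. Moreover, the same equation then fails for every pair $(i,l)$ with $i<l<k$.

Consider the following steps acting on a state $(z,v)\in\mathbb R^2$:
$$\mathsf F_j:\ v\mapsto v+F_j'(z),\qquad\qquad\mathsf W_j:\ z\mapsto z+q_j\mathbf 1(v+\lambda a_j>0).$$
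The first is defined when $z$ is interior to a piece, and the second when $v+\lambda a_j\neq0$.

A *run* is a consecutive part of the sequence $\mathsf F_1,\mathsf W_2,\mathsf F_2,\dots,\mathsf F_{n-1}$. A trajectory along a run has an *itinerary*. It records the rank of the piece used at each $\mathsf F$ step and the bit $\mathbf 1(v+\lambda a_j>0)$ at each $\mathsf W$ step. The initial states and weights that generate a given itinerary form an open convex set. Each itinerary therefore occurs on an open interval of weights.

**Lemma 2.** *Each critical weight $\lambda$ has a trajectory along some run $\mathsf F_i,\dots,\mathsf F_{k-1}$, with $a_i\ne a_k$, that starts with $v=-\lambda a_i$ and ends with $v=-\lambda a_k$. The run and the itinerary determine $\lambda$.*

**Proof.** At a critical weight, (3.3) has two distinct solutions. Take a maximal interval $i\le j<k$ on which their $z_j$ differ. At a generic point of the segment joining them, $\xi_i$ and $\xi_k$ are strictly within their bounds, and $z_i,\dots,z_{k-1}$ are interior to pieces.

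Set $v_i=-\lambda a_i$ and $v_{j+1}=v_j+F_j'(z_j)$. For $i<l\le k$, moving mass from $\xi_l$ to $\xi_i$ changes the objective at the rate $v_l+\lambda a_l$. By optimality this rate is zero for $l=k$, which is (A.3).

By genericity, $a_i\neq a_k$ and the rate is nonzero for $i<l<k$. Optimality then forces $\xi_l=q_l\mathbf 1(v_l+\lambda a_l>0)$ for these $l$, so we have a trajectory. Equation (A.3) recovers $\lambda$. QED.

**Lemma 3.** *At a fixed $\lambda$, a run has at most $H=(T+1)^3$ itineraries. If a run is cut in two, and $N_1$ and $N_2$ itineraries are selected on the two parts, then at most $H(N_1+N_2)$ of their concatenations are itineraries of the whole run.*

**Proof.** We show that at a fixed $\lambda$, an itinerary is determined by the sum of its ranks and the sum of its bits. This pair takes at most $(T^2+1)(T+1)\le H$ values.

Let $(\Delta z,\Delta v)$ be the difference of two trajectories. Each step changes one coordinate, by an amount that is zero or has the sign of the other coordinate. Thus the two closed quadrants where the signs agree are never left. It follows that at least one coordinate keeps the same weak sign along the whole run.

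Assume that the two sums agree. If $\Delta z$ keeps its sign, the ranks are ordered, hence equal. Then $\Delta v$ is constant, so the bits are ordered, hence equal. If $\Delta v$ keeps its sign, the same argument applies with the roles exchanged.

For the second statement, the weight intervals of the two parts must intersect. Charge the pair to an interval with the larger left endpoint. All partners charged to a given interval share a point just to the right of that endpoint, or a very negative point if the endpoint is $-\infty$. So there are at most $H$ of them. QED.

*The quasi-polynomial bound.* A single step has at most $H$ itineraries, and a run has fewer than $2T$ steps. By repeated halving, a run has at most $H(2H)^{\lceil\log_22T\rceil}$ itineraries over all weights. Lemma 2 then gives at most $T^{3\log_2T+O(1)}$ critical weights.

*The polynomial bound.* Choose one trajectory from Lemma 2 for each critical weight. Raise all its $z$ values together until some $z_j$ reaches the upper end $b$ of its piece. Short of that point, neither the itinerary nor the $v$ values change. Classify the trajectories by $(i,k,j,b)$, which gives at most $T^4/2$ classes. Cut each run just before $\mathsf F_j$.

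We claim that within a class, the itinerary of either part is determined by its number of unit bits at each value of $a_l$.

Consider the right part, and two weights $\lambda<\lambda'$ with the same counts. Let $\Delta$ denote the value at $\lambda'$ minus the value at $\lambda$. By raising both trajectories almost to $b$, we may assume that $\Delta z=0$ at the cut.

Call $\mathsf W_l$ a *gain* if its bit rises from $\lambda$ to $\lambda'$, and a *loss* if it falls. A gain requires $\Delta v+a_l\Delta\lambda>0$, and a loss requires the opposite strict inequality. Suppose that some bits differ. Let $\overline a$ and $\underline a$ be the largest and smallest $a_l$ at such steps. Since the counts agree, there is a loss with $a_l=\overline a$ and a gain with $a_l=\underline a$.

Put $\psi=\Delta v+\overline a\,\Delta\lambda$. No gain can occur while $\psi<0$, and $\psi<0$ just after the chosen loss. If $\Delta z>0$ there, both inequalities persist when we go backwards, which contradicts $\Delta z=0$ at the cut. So $\Delta z\le0$ there, and the inequalities $\psi<0$, $\Delta z\le0$ persist forwards.

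At the end of the run $\Delta v=-a_k\Delta\lambda$, so $\overline a<a_k$. The same argument with signs reversed, applied to the chosen gain, gives $\underline a>a_k$. This is a contradiction. The bits therefore agree, so $\Delta z$ stays zero and the ranks agree too.

For the left part, traverse it backwards and replace $\Delta z$ by $-\Delta z$. The sign rules are unchanged, and $a_i$ takes the place of $a_k$. This proves the claim.

Each part thus has at most $T^L$ itineraries within a class. By Lemmas 2 and 3 there are at most $HT^{L+4}$ critical weights. Adding one and doubling, to cover both signs of $\Lambda_2$, gives both bounds in a).

**Part b).** Use (Q) with the pair of men $(1,0)$ and women's levels $-J-1,\dots,J+1$. Every integer slope in $[-J,J]$ is then available for a squeeze, at the cost of three women and two men.

Start with $Z=t$, apply Lemma 1, and end with a woman of level 0. This uses at most $3\cdot2^Jk$ types per side. Proposition 2 gives more than $k^J$ kinks. Take $k=\lfloor T/(3\cdot2^J)\rfloor$; there is nothing to prove if this is zero.

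**Part c).** The upper bound follows from a). For $L\ge5$ and large $T$, apply b) with
$$J=\min\{\lfloor(L-3)/2\rfloor,\ \lfloor\tfrac12\log_2T\rfloor\}.$$

In the other cases it suffices to show that $\kappa(2,2;T)>\lfloor T/2\rfloor$. Form $\lfloor T/2\rfloor$ groups that are far apart in income. Each has a poorer graduate man, a richer dropout man, a poorer dropout woman and a richer graduate woman, all of equal mass. Under (Q), a group switches from sorting on income to sorting on education when $\lambda$ passes the product of its two income gaps. Choose these products distinct. QED.

### A.5 Proof of Theorem 2

**Upper bound.** As in A.4, a small perturbation makes incomes distinct without reducing the number of critical weights. Suppose that level $e$ contains $T_e$ types of men. In an optimal matching their matches are sorted on income, so they form a subset of a monotone path in a grid of size at most $T_e\times T$. There are at most $4^{T_e+T}$ such subsets.

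An extreme matching is determined by its support. Hence each sign of $\Lambda_2$ accounts for at most $4^{(M+1)T}$ kinks.

**Lower bound.** On $[-\tau,\tau]$ define
$$\zeta_0(t)=t,\qquad\zeta_i(t)=|\zeta_{i-1}(t)|-2^{-i}\tau.\tag{A.4}$$
Then $\zeta_n$ alternates between $2^{-n}\tau$ and $-2^{-n}\tau$ at $2^n+1$ equally spaced points.

Take $A=\operatorname{diag}(1,1,\eta)$ on the levels $1,2,3$, with $\eta=4^{-n}$. Suppose that the men $(2,3)$ carry $Z$. Choose the constant so that their values $g,h$ satisfy $g-h=Z$.

Add women $1,2,3$ with constants $0,0,-\eta$. For small $\tau$ their values are
$$-\min(g,h),\qquad\lambda-g,\qquad\eta t-h.$$
Next add the men $(2,1)$. Before constants, their values are
$$\max(g,\,h-\eta t),\qquad\lambda+\min(g,h).$$
They carry $|Z|-t$, up to an error of at most $\eta\tau$. Copy to the women $(2,1)$ and then to the men $(2,3)$. By (A.1), these two copies add $t$. With five women and four men, we have thus replaced $Z$ by $|Z|$ minus any chosen constant, up to an error of $\eta\tau$.

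Start with a woman of level 2, so that $Z=t$, and repeat this $n$ times. The result differs from $\zeta_n$ by at most $n4^{-n}\tau<2^{-n}\tau$. End with a woman of level 1. We have used $4n+3$ types of men and $5n+2$ types of women, and Proposition 2 applies with $m=2^n$. QED.

### A.6 Proof of Theorem 3

**Part a).** We modify the fold of A.5. From the men $(2,3)$ with values $g,h$, add women $1,2,3$ with constants $\frac32,0,0$. Their values are
$$\tfrac32-\min(g,h),\qquad\lambda-g,\qquad\lambda-h.$$
The men $(4,1)$ then obtain $\max(g,h)-\lambda$ and $\min(g,h)+\lambda-\frac32$. They carry $|Z|-2t$.

Copy to the women $(2,1)$ and then to the men $(2,3)$. By (A.1) this adds $2t$, so the fold is exact. The rest of the proof is unchanged.

**Part b).** We place the types on nested hexagons. Identify a type with the complex number whose real part is its income and whose imaginary part is its education. Let $\rho=2+\sqrt3$ and
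$$x_{k,j}=\rho^{-k}\exp(\mathrm i\pi j/3),\qquad k\ge0,\quad j\in\mathbb Z/6\mathbb Z.$$
This point is a man if $k+j$ is even, and a woman otherwise. Since $1+\rho^2=4\rho$, any man $x$ and woman $x'$ among these points satisfy
$$x\cdot x'\le\tfrac14|x|^2+\tfrac14|x'|^2.\tag{A.5}$$
Equality holds exactly for *neighbors*, that is, adjacent points of one ring or points with the same $j$ on consecutive rings.

We list some of these points as $x_1,x_2,\dots$, ring by ring, and write $e_i$ for their educations. Each has at most three earlier neighbors, and these are affinely independent. For each $i\ge2$, designate a nonempty set $D_i$ of earlier neighbors and choose constants $c_{il}$. Define
$$Y_1=0,\qquad Y_i(t)=\max_{l\in D_i}\{c_{il}+te_ie_l-Y_l(t)\},\qquad|t|\le1.\tag{A.6}$$
Give the other earlier neighbors constants so negative that including them would change no maximizer.

We first show that a perturbed market realizes (A.6). Move $x_i$ to $x_i+\varepsilon d_i$ and put $\lambda=1+\varepsilon t$. Start with $d_1=0$ and $\gamma_1=0$. By affine independence we can successively solve
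$$d_i\cdot x_l-\gamma_i=c_{il}+\gamma_l-x_i\cdot d_l\quad\text{for all earlier neighbors }l$$
for $d_i\in\mathbb R^2$ and $\gamma_i\in\mathbb R$. Inequality (A.5) is strict for non-neighbors, so induction in (3.1) gives
$$w_i=\tfrac14|x_i|^2+\varepsilon\,[Y_i(t)+\gamma_i]+O(\varepsilon^2).$$
A unique maximizer in (A.6) is thus the unique maximizer in (3.1) for small $\varepsilon$.

We now choose the list. A point *copies* another if that is its only designated neighbor. Constants are zero unless stated otherwise.

In ring 0, list $j=0,1,2,3$, with each point after the first copying its predecessor. The values at $j=0$ and $j=3$ sum to $-3t/4$. Copy these two points inwards through rings $1,\dots,n$. Their educations are zero, so the sum remains $\pm3t/4$.

Suppose that points $j$ and $j+3$ of a ring $k\ge n$ have values $g$ and $h$. Ignore for now the terms $te_ie_l$ from this stage on, and proceed as follows.

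1. Add $j-1$ copying $j$, and $j+2$ copying $j+3$. Their values are $-g$ and $-h$.
2. Add $j+1$ and $j+4$, each designating its two neighbors in the ring. Their values are $\max(-g,h)$ and $\max(-h,g)$, whose sum is $|g+h|$.
3. Copy $j+1$ and $j+4$ to the next ring, with constants summing to $\gamma$. The new sum is $\gamma-|g+h|$.

Do this $n$ times, with $\gamma=\frac34\,2^{-i}$ in round $i$. By (A.4), the final sum alternates between $\pm\frac34\,2^{-n}$ at $2^n+1$ values of $t$. In the last ring, add $j+2$ and $j+1$ as in steps 1 and 2. The last point chooses according to the sign of the final sum.

Each ignored term is at most $\rho^{-2n}$ in absolute value. Together they change the last comparison by at most $2(6n+2)\rho^{-2n}$, which is less than $\frac34\,2^{-n}$ for $n\ge2$. We have listed $4n+3$ types of each sex, and Proposition 1 applies.

**Part c).** Under (Q), the men $(2,0)$ see the slopes $0,2,4$, so a squeeze of slope 2 is available. Consider the four copies
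$$(2,0)\to(2,0)\to(1,0)\to(1,0)\to(2,0),$$
which start and end with men. By (A.1) they add $(-4+2-1+2)t=-t$. The reverse sequence adds $t$.

Under (H), the men $(0,1)$ see the slopes $1,-1,0$, so a squeeze of slope 0 is available. The copies $(0,1)\to(0,1)\to(0,2)$ add $t$, and the copies $(0,1)\to(0,1)\to(2,1)$ add $-t$. By symmetry we may relabel the levels after each of these.

In both cases, shifting the slope before and after the available squeeze gives any integer slope in $[-J,J]$, at the cost of $O(J)$ types. Lemma 1 with $k=2^J$ then yields $2^{J^2}$ kinks from $O(J4^J)$ types. Take $J=\lfloor\frac13\log_2T\rfloor$.

**Part d).** Gajjar and Radhakrishnan (2019) construct planar acyclic digraphs with $n$ vertices and arc costs affine in a parameter, in which the cost of a shortest source–sink path has $n^{\Omega(\log n)}$ linear pieces. An affine change of parameter puts all the breakpoints in $(1,2)$.

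Draw such a graph on an integer grid of polynomial size, with vertices as horizontal segments and arcs as vertical segments (Tamassia and Tollis, 1986). Refine the grid so that each vertex segment has positive length. Add a small detour to each arc, so that it contains both a horizontal and a vertical unit edge. Income is the horizontal coordinate and education the vertical one.

At the midpoint of each unit edge of a vertex segment, put two women, and provisionally assign one to each endpoint. At the midpoint of each unit edge of an arc, put one woman, assigned to the tail of that edge. At each grid point put as many men as there are women assigned to it. Then move one man from the source segment to the sink segment. The number $N$ of men is polynomial in $n$.

Under (Q), an optimal matching minimizes the sum of $\lambda(e-f)^2+(r-s)^2$. The matchings that marry each woman at an endpoint of her edge correspond to unit flows, and hence to source–sink paths. They all have the same cost. Every other permutation is worse, by a margin that is uniform for $\lambda\in[1,2]$.

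Now displace a woman on an arc by a signed distance $\delta$ towards the head of her edge. Moving her from the tail to the head then adds $\delta$ to the total surplus if the edge is horizontal, and $\lambda\delta$ if it is vertical. We can thus give each arc a gain equal to $-\varepsilon$ times its cost.

For small $\varepsilon$ the other permutations remain suboptimal. On $[1,2]$, $\mathcal W$ is then an affine function minus $\varepsilon/N$ times the shortest-path cost. It has $N^{\Omega(\log N)}$ pieces. QED.
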